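# Random Logic Programs: The Linear Model with Unequal Rule Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model of Wang, Wen and Mu, all pure rules $a\leftarrow \mathit{not}\ b$ on $n$ atoms have the same probability $c/n$, and the expected number of answer sets stays bounded for every $c$. This paper determines how far this conclusion extends when the rules remain independent but have arbitrary probabilities of at most $c/n$. The threshold is $c=2e$. For fixed $c<2e$ the expectation is always bounded. At $c=2e$ its largest possible value has order $n^{1/3}$, and some programs have polynomially many answer sets with high probability. More generally, if all probabilities are at most $p$, where $2e/n\le p\le 1/2$, then the largest possible expectation is $(1/p)^{\Theta(np)}$.

## 1 Introduction

Random instances are a standard means of understanding hard problems in artificial intelligence, and they have been used in answer set programming (ASP) for over two decades. Zhao and Lin (2003) observed phase transitions experimentally. Namasivayam and Truszczyński (2009) analysed programs with two literals per rule through their connection with random graphs.

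Wang, Wen and Mu (2015) introduced the *linear model* for negative two-literal programs. Each pure rule is chosen with probability $c_1/n$ and each contradiction rule with probability $c_2/n$. They proved that the expected number of answer sets tends to
$$\frac{\alpha e^{(c_1-c_2)/\alpha}}{\alpha+c_1},\qquad\text{where }\alpha\ln\alpha=c_1. \tag{1}$$
Wen et al. (2016) went on to study dense programs, and the linear model is now used as a benchmark (Eiter et al. 2026).

The closest recent work is that of Marcus et al. (2026) on sparse Boolean networks. Their inhibitory model is essentially the linear model. Using saddle point calculations, they find that the first two moments of the number of fixed points are finite except at transitions. In the frozen phase they explain multiple fixed points by short cycles.

These results treat all atoms alike, so the probability that a set is an answer set depends only on its size. Programs in applications have no such symmetry, since most pairs of atoms cannot meaningfully share a rule. Unequal probabilities have been studied for random graphs (Bollobás et al. 2007) and for random 2-SAT (Hladký and Savický), but we know of no corresponding result for answer sets. Without any randomness, a negative two-literal program can have $3^{n/3}$ answer sets, and no more (Moon and Moser 1965; Baumann and Strass 2014).

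We therefore ask whether the boundedness in (1) comes from symmetry, or merely from each rule being unlikely. Let an adversary assign a probability of at most $p$ to each pure rule, and let the rules be drawn independently. This includes taking a random subprogram of any fixed negative two-literal program. Our contributions are the following.

1. For $p=c/n$ with $c$ fixed, the expected number of answer sets is bounded over all assignments if and only if $c<2e\approx5.44$. Below the threshold, and when contradiction rules have probability $O(1/n)$, we extend (1) to a determinant formula valid for every assignment.
2. At $c=2e$, and on an interval above it, the largest expectation is $\Theta(n^{1/3})$. The growth is not only an effect of rare events: our example has at least $n^{1/12}$ answer sets with high probability.
3. For $2e/n\le p\le1/2$, the largest expectation is $(1/p)^{\Theta(np)}$. In particular, it is polynomial in $n$ when $p=c/n$.

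The upper bounds cannot use Stirling's formula, because the $2^n$ candidate sets may all have different probabilities. We instead reveal the atoms in random order and predict each from the earlier ones. The random order comes from Radhakrishnan's (1997) proof of Brégman's theorem. The predictor is a weighted form of Laplace's rule from sequential prediction (Cesa-Bianchi and Lugosi 2006).

Section 2 recalls the semantics. Section 3 defines the model, states the theorems, and proves the upper bounds and the formula. Section 4 proves the lower bounds, and Section 5 concludes. Standard facts and technical lemmas are in the Appendix.

## 2 Answer Sets of Two-Literal Programs

Let $A_n$ be a set of $n$ atoms. A *negative two-literal program* $P$ is a possibly empty set of rules $a\leftarrow\mathit{not}\ b$ with $a,b\in A_n$. Such a rule is *pure* if $a\ne b$, and a *contradiction rule* otherwise. We view it as an arc from $a$ to $b$.

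For $S\subseteq A_n$, the reduct $P^S$ contains the fact $a$ whenever $P$ has a rule $a\leftarrow\mathit{not}\ b$ with $b\notin S$. The set $S$ is an *answer set* if it is the least model of $P^S$ (Gelfond and Lifschitz 1988). We write $\mathsf{AS}(P)$ for the collection of answer sets. Define
$$\Gamma(R)=\{a\in A_n : a\text{ has no out-neighbour in }R\}.$$
This operator reverses inclusions. The least model of $P^S$ is the complement of $\Gamma(A_n\setminus S)$, which gives the familiar correspondence with kernels of digraphs.

**Proposition 1.** *A set $S$ is an answer set of $P$ if and only if $R=A_n\setminus S$ satisfies $\Gamma(R)=R$.*

We also need the alternating fixpoint construction (Van Gelder 1993), with a set $J$ of atoms held undefined:
$$K^0=\emptyset,\qquad U^j=\Gamma(K^j)\cup J,\qquad K^{j+1}=\Gamma(U^j)\setminus J. \tag{2}$$
By induction, $K^j$ increases, $U^j$ decreases, and $K^j\subseteq U^j$. The limits $K_J\subseteq U_J$ depend only on the rules whose heads lie outside $J$. For $J=\emptyset$ we write $K$ and $U$. These are the atoms that are false, and those that are not true, in the well-founded model.

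## 3 Inhomogeneous Random Programs and Their Properties

**Definition 1.** A *$p$-bounded profile* on $A_n$ gives each pure rule $a\leftarrow\mathit{not}\ b$ a probability $p_{ab}\in[0,p]$, and each contradiction rule $a\leftarrow\mathit{not}\ a$ a probability $d_a\in[0,1]$. Its random program $P$ contains each rule independently with the given probability. We let $M(n,p)$ be the maximum of $E|\mathsf{AS}(P)|$ over all $p$-bounded profiles.

Put
$$w=-\ln(1-p),\qquad w_{ab}=-\ln(1-p_{ab}),\qquad w_{aa}=0,\qquad W=(w_{ab}).$$
Let $g(y,1)=e^{-y}$ and $g(y,0)=1-e^{-y}$. Functions and products of vectors are taken coordinatewise.

**Proposition 2.** *Let $x\in\{0,1\}^n$ be the indicator vector of $A_n\setminus S$. The probability that $S$ is an answer set is $D(x)Q(x)$, where*
$$D(x)=\prod_a(1-d_a)^{x_a},\qquad Q(x)=\prod_a g\big((Wx)_a,x_a\big).$$

*Proof.* An atom $a\notin S$ must have no arc into $A_n\setminus S$, which has probability $(1-d_a)e^{-(Wx)_a}$. An atom $a\in S$ must have such an arc, which has probability $1-e^{-(Wx)_a}$. These events are independent. ∎

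Thus $E|\mathsf{AS}(P)|\le Z:=\sum_xQ(x)$. We can now state the main results.

**Theorem 1.** *Fix $c>0$ and let $n\to\infty$.*

1. *If $c<2e$, then $M(n,c/n)=O(1)$.*
2. *There is an absolute constant $\varepsilon_0>0$ such that $M(n,c/n)=\Theta(n^{1/3})$ if $2e\le c\le2e+\varepsilon_0$.*
3. *If $c\ge2e$, then*
$$M(n,c/n)=\Omega\big(n^{\lfloor c/(2e)\rfloor/3}\big)\quad\text{and}\quad M(n,c/n)=O\big(n^{(\lfloor c/e\rfloor-1)/2}\big).$$
*Moreover, there are $(c/n)$-bounded profiles, with at most $en$ expected rules, for which $|\mathsf{AS}(P)|\ge n^{\lfloor c/(2e)\rfloor/12}$ with probability tending to $1$.*

**Theorem 2.** *Fix $0<c<2e$ and $c'\ge0$. For large $n$ and every $(c/n)$-bounded profile, the equation $x=e^{-Wx}$ has a unique solution $x^*\in[0,1]^n$. Uniformly over such profiles with all $d_a\le c'/n$,*
$$E|\mathsf{AS}(P)|=\frac{\exp\left(-\sum_a d_ax_a^*\right)}{\det\big(I+\operatorname{diag}(x^*)W\big)}+o(1).$$

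**Theorem 3.** *If $0<p\le1/2$, then $M(n,p)\le(2/w)^{nw}\le(1/p)^{3np}$. There is an absolute constant $\delta_0>0$ such that $M(n,p)\ge(1/p)^{\delta_0np}$ whenever $2e/n\le p\le1/2$.*

In the linear model, $x_a^*\to1/\alpha$ and the determinant tends to $(1+c_1/\alpha)e^{-c_1/\alpha}$. So Theorem 2 recovers (1) for $c_1<2e$.

For a second example, split the atoms into two halves and allow only the rules between the halves, each with probability $c/n$. The expectation then tends to $1/(1-\lambda^2)$, where $\lambda e^\lambda=c/2$. This limit diverges as $c\uparrow2e$.

We outline the proofs before giving details. A prediction inequality (Lemma 1) yields the upper bound in Theorem 3 at once. A refinement shows that $Z$ is controlled by the approximate solutions of $h=We^{-h}$, with each neighbourhood of radius $n^{-1/2}$ contributing $O(1)$. A spectral inequality then limits the dimension of the set of approximate solutions. It is here that $2e$ appears.

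*Proof of the upper bound in Theorem 3.* Apply Lemma 1 with $\pi_a(t,y,i)=1/2$ for $t<w$ and $\pi_a(t,y,i)=g(y+w/t,i)$ for $t\ge w$. By Lemma 2,
$$\sum_x2^{-nw}\,Q(x)^{1-w}\exp\left(-n\int_w^1\frac wt\,dt\right)\le1.$$
Since $Q\le Q^{1-w}$, we get $Z\le(2/w)^{nw}$. The second inequality follows from $p\le w\le(2\ln2)p$ and $2/p\le p^{-2}$. ∎

In the rest of this section, and in the Appendix from Lemma 3 on, $p=c/n$ and $n$ is large. Thus $nw=c+O(1/n)$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. They depend only on $c$ and on any parameters shown as subscripts.

We use the normalised inner product $\langle u,v\rangle=\frac1n\sum_au_av_a$ and its norm $|v|$. The maximum norm is $|v|_\infty$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$.

By continuity in $W$, we may assume in our estimates that every row sum $r_a=\sum_bw_{ab}$ is positive. Put $\|v\|_W^2=\sum_av_a^2/r_a$. The bound $r_a\le nw$ and the Cauchy–Schwarz inequality give
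$$|W(uv)|_\infty\le nw|u||v|,\qquad \sqrt n\,|v|\le C\|v\|_W,\qquad\|Wv\|_W\le C\sqrt n\,|v|. \tag{3}$$

A *reference* is a vector $y^\circ\in[e^{-nw},1]^n$. Given a reference, put $h^\circ=Wy^\circ$. Let $E^\circ$ denote expectation over $x\in\{0,1\}^n$ with independent coordinates and $\Pr(x_a=i)=g(h_a^\circ,i)$. Define the following functions of $x$:
$$u_a=\frac{g((Wx)_a,x_a)}{g(h_a^\circ,x_a)}-1,\qquad L_z=\prod_a(1+zu_a),\qquad V=\Big|\sum_au_a\Big|+\sum_au_a^2 .$$
Then $Z=E^\circ L_1$. Since $e^{-nw}r_a\le h_a^\circ\le r_a$, we have $-1\le u_a\le C$. Also $0\le L_z\le e^V$ for $z\in[0,1]$. For such $z$, put
$$m_z(h)=(1-z)e^{-h^\circ}+ze^{-h},\qquad F_z(h)=h-Wm_z(h),$$
$$\rho_z(x)=\|F_z(Wx)\|_W,\qquad\Delta(x)=\|Wx-h^\circ\|_W .$$
Because $Wx-h^\circ=F_z(Wx)+W(m_z(Wx)-y^\circ)$, (3) gives
$$\Delta(x)\le\rho_z(x)+C\sqrt n\,|m_z(Wx)-y^\circ|. \tag{4}$$
The functions $F=F_1$ and $\rho=\rho_1$ do not depend on the reference. The set of approximate solutions is
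$$\mathcal E_\eta=\{h\in W[0,1]^n:|F(h)|\le\eta\}.$$

The first technical result bounds the contribution of the sets near one reference.

**Proposition 3.** *For every $\kappa\ge1$, every reference and every $z\in[0,1]$,*
$$E^\circ\left[L_z\,e^{\delta_\kappa(V+\rho_z^2)};\ \Delta\le\kappa(1+\rho_z)\right]\le C_\kappa .$$

*Proof.* For an integer $j\ge0$, consider the event that $j\le V+\rho_z^2<j+1$ and $\Delta\le\kappa(1+\rho_z)$. Fix a small $\varepsilon>0$. By Lemma 4, the part of this event where $\rho_z^2\ge\varepsilon j$ contributes at most $C(j+1)^Ce^{-\delta\varepsilon j}$ to $E^\circ L_z$.

On the other part, $V\ge(1-\varepsilon)j$ and $\Delta^2\le2\kappa^2(1+\varepsilon j)$. By Lemma 3 and $L_z\le e^V$, its contribution is at most
$$C\exp\left(-(1-\varepsilon)j+2C\kappa^2(1+\varepsilon j)\right).$$
This is at most $C_\kappa e^{-j/2}$ if $\varepsilon$ is small in terms of $c$ and $\kappa$. Multiply both bounds by $e^{\delta_\kappa(j+1)}$, with $\delta_\kappa$ small, and sum over $j$. ∎

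It follows that $Z$ can be bounded by covering $\mathcal E_\eta$.

**Proposition 4.** *Let $\kappa\ge1$ and $\beta\ge0$. Suppose that for every $0<\eta\le1/\kappa$, the set $\mathcal E_\eta$ splits into at most $\kappa\eta^{-\beta}$ sets of diameter at most $\kappa\eta$. Then $Z\le C_\kappa n^{\beta/2}$.*

*Proof.* For $\eta>1/\kappa$, the whole set $\mathcal E_\eta$ has diameter at most $C\kappa\eta$. Group the vectors $x$ by the least $\sigma\in\{1,2,4,\dots\}$ with $\rho(x)\le\sigma$. In the group of $\sigma$, (3) gives $Wx\in\mathcal E_\eta$ with $\eta=C\sigma/\sqrt n\ge n^{-1/2}$. So this group splits into at most $\kappa n^{\beta/2}$ classes, within each of which $|Wx-Wx'|\le C_\kappa\sigma/\sqrt n$.

Fix a member $x'$ of a class and use the reference $e^{-Wx'}$. By (4), every $x$ in the class satisfies $\Delta(x)\le C_\kappa(1+\rho(x))$. By Proposition 3, the class contributes at most $C_\kappa e^{-\delta_\kappa\sigma^2}$ to $Z$. Sum over the classes and over $\sigma$. ∎

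For $h\in\mathbb R^n$ and $z\in[0,1]$, let $X=\operatorname{diag}(e^{-h})$ and $B=zX^{1/2}WX^{1/2}$. The Jacobian of $F_z$ is
$$F_z'(h)=I+zWX=X^{-1/2}(I+B)X^{1/2}. \tag{5}$$
Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $(B+B^{\mathsf T})/2$. When $z$ is not mentioned, it equals $1$.

**Proposition 5.** *If $h_a\ge-nw$ for all $a$, then*
$$\|B\|_F^2\le w\sum_ah_ae^{-h_a}+C|F_z(h)|\le\frac{nw}e+C|F_z(h)|. \tag{6}$$
*Moreover, $\mu_{k+1}\ge-\|B\|_F/\sqrt{k+2}$ for $0\le k<n$.*

*Proof.* We have $w_{ab}^2\le ww_{ab}$ and $zWe^{-h}\le h-F_z(h)$. Hence
$$\|B\|_F^2\le w\sum_ae^{-h_a}(zWe^{-h})_a\le w\sum_ae^{-h_a}\big(h_a-F_z(h)_a\big).$$
Together with $ye^{-y}\le1/e$, this proves (6).

The matrix $(B+B^{\mathsf T})/2$ has non-negative entries, so $\mu_n\ge|\mu_1|$. If $\mu_{k+1}<0$, then $\mu_1,\dots,\mu_{k+1},\mu_n$ are $k+2$ eigenvalues of absolute value at least $|\mu_{k+1}|$. Their squares sum to at most $\|B\|_F^2$. ∎

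In particular, when $c<2e$, the Jacobian is uniformly invertible at every sufficiently good approximate solution.

*Proof of the upper bounds in Theorem 1.* Let $k=\max(0,\lfloor c/e\rfloor-1)$, so that $c/e<k+2$. By Proposition 5, there is $\gamma>0$ such that $\mu_{k+1}\ge-1+\gamma$ throughout $\mathcal E_\eta$ for all $\eta\le\gamma$. Lemma 6 then verifies the hypothesis of Proposition 4 with $\beta=k$. This proves the upper bounds in parts 1 and 3. For part 2, Lemma 8 verifies the hypothesis with $\beta=2/3$. ∎

*Proof of Theorem 2.* Lemma 5 shows that $x^*$ exists and is unique. It therefore depends continuously on $W$, so the assumption $r_a>0$ is harmless. Take $x^*$ as the reference.

Since $m_z(h^\circ)=x^*$, Lemma 5, (3) and (4) give $\Delta\le C\rho_z$ for all $x$ and all $z\in[0,1]$. By Proposition 3, $E^\circ[L_ze^{\delta V}]\le C$ for $z\in[0,1]$. By Lemma 9, the polynomial
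$$\zeta(z)=E^\circ[DL_z]$$
is bounded by $C$ on a fixed convex open neighbourhood $\mathcal O\subset\mathbb C$ of $[0,1]$. By Proposition 2, $\zeta(1)=E|\mathsf{AS}(P)|$.

Let $\Lambda=\operatorname{diag}(x^*)W$, which is similar to the matrix $B$ at $h^\circ$. By Proposition 5, Schur's inequality and $w_{aa}=0$, its eigenvalues satisfy
$$\sum_i\lambda_i=0,\qquad\sum_i|\lambda_i|^2\le2,\qquad\operatorname{Re}\lambda_i\ge\mu_1\ge-1+\delta.$$
From $|1+y|^2\le\exp(2\operatorname{Re}y+|y|^2)$ we obtain $|\det(I+z\Lambda)|\le e^{|z|^2}$. From $\ln|1+\lambda_i|\ge\operatorname{Re}\lambda_i-C|\lambda_i|^2$ we obtain $|\det(I+\Lambda)|\ge\delta$.

Now take any sequence of admissible profiles with $n\to\infty$. The functions
$$\zeta(z)\det(I+z\Lambda)-D(x^*)$$
are uniformly bounded on $\mathcal O$. The Taylor coefficients of the determinant are bounded, so by Lemma 10 each Taylor coefficient of these functions at $0$ tends to $0$. By Vitali's theorem they tend to $0$ at $z=1$. Divide by $\det(I+\Lambda)$, and note that $D(x^*)=\exp(-\sum_ad_ax_a^*)+O(1/n)$. ∎

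## 4 Random Programs with Many Answer Sets

All our lower bounds come from disjoint copies of one program.

**Definition 2.** Let $0<p\le1/2$ and $N=\lfloor e/p\rfloor$. The *critical block* $P_p$ has two sides $A^1,A^2$ of $N$ atoms each. Each rule with its two atoms on different sides is present independently with probability $p$. There are no other rules.

Each atom heads about $e$ rules on average. This is the known critical value for draws in the normal game on a Poisson tree (Holroyd and Martin 2021). Let $f(y)=e^{-ey}$. Since $Nw=e+O(1/N)$, we have $e^{-wi}=f(i/N)+O(1/N)$ for $0\le i\le N$.

Moreover, $f(1/e)=1/e$ and $(f\circ f)'(y)=ve^{1-v}$, where $v=ef(y)$. So $1-(f\circ f)'(y)=\Theta((y-1/e)^2)$ on $[0,1]$, and
$$|y-f(f(y))|=\Theta\big(|y-1/e|^3\big)\qquad(0\le y\le1). \tag{7}$$

### 4.1 The expected number of answer sets

The next calculation is a degenerate saddle point estimate, similar to the one by which Marcus et al. (2026) find the second moment in the critical Kauffman model.

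**Proposition 6.** *As $p\to0$, $E|\mathsf{AS}(P_p)|=\Omega(p^{-1/3})$.*

*Proof.* Let $i$ and $j$ count the atoms outside the answer set on the two sides. By Proposition 2,
$$E|\mathsf{AS}(P_p)|=\sum_{i,j}\Pr\big(\mathrm{Bin}(N,e^{-wj})=i\big)\Pr\big(\mathrm{Bin}(N,e^{-wi})=j\big).$$
There are $\Omega(N^{4/3})$ pairs with $|i-N/e|\le N^{5/6}$ and $|j-Nf(i/N)|\le\sqrt N$. By (7), each also satisfies $|i-Nf(j/N)|=O(\sqrt N)$. By the local limit theorem, each contributes $\Omega(1/N)$. ∎

### 4.2 The typical number of answer sets

Marcus et al. (2026) use cycles of bounded length to count fixed points in the frozen phase. We use the same idea at the critical point, where much longer cycles are needed.

Call a directed cycle *free* if it lies in $U\setminus K$ and each of its atoms has its successor on the cycle as its only out-neighbour in $U$. Distinct free cycles are disjoint.

**Proposition 7.** *A block with $Y$ free cycles has at least $2^Y$ answer sets. In particular, every block has an answer set.*

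*Proof.* Choose a set of free cycles. Let $J$ be the set of their atoms, and let $J'$ be the set of atoms of the other free cycles. If $K\cup J\subseteq R\subseteq U\setminus J'$, then
$$K\cup J'\subseteq\Gamma(R)\subseteq U\setminus J.$$
The same holds with $J$ and $J'$ exchanged. So the monotone operator $\Gamma^2$ has a fixed point $R$ between $K\cup J$ and $U\setminus J'$.

Since all arcs join the two sides, $(R\cap A^1)\cup(\Gamma(R)\cap A^2)$ is a fixed point of $\Gamma$. Its intersection with $A^1$ determines the chosen cycles. Now apply Proposition 1. ∎

**Proposition 8.** *As $p\to0$, $\Pr\big(|\mathsf{AS}(P_p)|\ge p^{-0.085}\big)\to1$.*

*Proof.* Put $L=\lfloor N^{1/8}\rfloor$. Fix one potential cycle, or two disjoint ones, each of length at most $2L$. Let $J$ be the set of their atoms. We claim that these cycles are present and free if and only if

(∗) for each $a\in J$, the set of out-neighbours of $a$ in $U_J$ consists exactly of its successor.

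If the cycles are free, then $J\subseteq U^j\setminus K^j$ at every step of (2) run with the empty set. So holding $J$ undefined changes nothing, $U_J=U$, and (∗) holds. Conversely, assume (∗). Then no atom of $J$ has an out-neighbour in $K_J\subseteq U_J\setminus J$, and each has one in $J$. So adding and removing $J$ in (2) never has any effect. Hence $(K_J,U_J)=(K,U)$ and the cycles are free. This proves the claim.

We next estimate the size of $U_J$. The sets $R=U_J\cap A^1$ and $R'=K_J\cap A^2$ satisfy
$$R=(\Gamma(R')\cup J)\cap A^1,\qquad R'=(\Gamma(R)\setminus J)\cap A^2.$$
Let $\ell=|J|/2\le2L$. The expected number of solutions of these equations with $|R|=i$ and $|R'|=j$ is
$$\Pr\big(\ell+\mathrm{Bin}(N-\ell,e^{-wj})=i\big)\Pr\big(\mathrm{Bin}(N-\ell,e^{-wi})=j\big).$$
By Hoeffding's inequality, this is at most $e^{-N^{1/5}}$ unless both $|i/N-f(j/N)|$ and $|j/N-f(i/N)|$ are at most $2N^{-2/5}$. Sum over $i,j$, apply (7), and repeat with the sides exchanged. With probability at least $1-e^{-N^{1/6}}$, each side contains $N(1/e+O(N^{-2/15}))$ atoms of $U_J$.

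The set $U_J$ contains $J$ and is independent of the rules with heads in $J$. Since $1/8<2/15$, it follows, uniformly in the choice of cycles, that
$$\Pr(*)=p^{2\ell}\left(e^{-2\ell(1+O(N^{-2/15}))}+O\big(e^{-N^{1/6}}\big)\right)=(1+o(1))N^{-2\ell}.$$

Let $Y$ count the free cycles of length at most $2L$. For $j\le L$ there are $(1+o(1))N^{2j}/j$ potential cycles of length $2j$. The same estimate holds for those avoiding a given cycle of length at most $2L$. Therefore
$$EY\sim\tfrac18\ln N,\qquad E[Y(Y-1)]\sim(EY)^2.$$
By Chebyshev's inequality, $Y/\ln N\to1/8$ in probability. Since $(\ln2)/8>0.085$, Proposition 7 completes the proof. ∎

### 4.3 Combining blocks

*Proof of the lower bounds in Theorems 1 and 3.* Place $\lfloor np/(2e)\rfloor$ disjoint independent copies of $P_p$ in $A_n$, and give all other rules probability $0$. The expected number of rules is at most $en$. The number of answer sets is the product of the numbers for the blocks. With $p=c/n$, Propositions 6 and 8 give the remaining claims of Theorem 1, because $0.085>1/12$.

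For Theorem 3, Proposition 6 gives an absolute $p_0>0$ such that $E|\mathsf{AS}(P_p)|\ge p^{-1/4}$ for $p\le p_0$. For $p_0\le p\le1/2$, the block always has an answer set. With probability bounded away from zero it consists of a single cycle of length two, and then it has two. Thus $E|\mathsf{AS}(P_p)|\ge p^{-\delta_1}$ for all $p\le1/2$, with an absolute $\delta_1>0$. Finally, $\lfloor np/(2e)\rfloor\ge np/(4e)$ when $np\ge2e$. ∎

## 5 Conclusion

For negative two-literal programs with independent rules of probability at most $c/n$, a bounded expected number of answer sets is guaranteed exactly when $c<2e$. At $2e$ the maximum jumps to order $n^{1/3}$, and for every fixed $c$ it remains polynomial.

Several questions remain. We have not computed $\varepsilon_0$. Beyond $2e+\varepsilon_0$ our upper and lower exponents differ, by a factor tending to $3$ as $c$ grows, and we do not know whether disjoint critical blocks are optimal there. It would also be interesting to find the corresponding thresholds for rules with longer bodies.

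## Appendix

### A.1 Standard facts

1. **Hoeffding.** If $\xi\in\{0,1\}$ has mean $m$, then $Ee^{\theta(\xi-m)}\le e^{\theta^2/8}$. Each tail of $\mathrm{Bin}(N,m)$ at distance $t$ from its mean has probability at most $e^{-2t^2/N}$.
2. **Local limit theorem.** If $m$ is bounded away from $0$ and $1$, and $i=Nm+O(\sqrt N)$ is an integer, then $\Pr(\mathrm{Bin}(N,m)=i)=\Theta(N^{-1/2})$.
3. **Perron–Frobenius and Schur.** The spectral radius of a non-negative matrix is an eigenvalue. The eigenvalues of any square matrix $B$ satisfy $\sum_i|\lambda_i|^2\le\|B\|_F^2$.
4. **Vitali.** Suppose a sequence of analytic functions is uniformly bounded on a connected open set, and each Taylor coefficient at one fixed point tends to $0$. Then the sequence tends to $0$ on that set.
5. **Divided differences.** A third divided difference of a $C^3$ function $\varphi$ equals $\varphi'''(t)/6$ at some intermediate point $t$.

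### A.2 Lemmas on prediction

Given $a$, $x$ and $t\in(0,1]$, let
$$H=H_{a,x,t}=\frac1t\sum_bw_{ab}x_b\xi_b,$$
where the $\xi_b$ are independent Bernoulli variables of mean $t$. Writing $h=(Wx)_a$, we have $EH=h$, $\operatorname{Var}H\le wh/t$ and $0\le H\le r_a/t$.

**Lemma 1.** *Let $\pi_a(t,y,i)$ be positive measurable functions, defined for $0<t\le1$, $0\le y\le r_a/t$ and $i\in\{0,1\}$. If $\pi_a(t,y,0)+\pi_a(t,y,1)\le1$ always, then*
$$\sum_x\exp\left(\sum_a\int_0^1E\ln\pi_a(t,H_{a,x,t},x_a)\,dt\right)\le1.$$

*Proof.* Give the atoms independent uniform times $\tau_a\in(0,1)$, and put
$$R_\tau(x)=\prod_a\pi_a\Big(\tau_a,\ \frac1{\tau_a}\sum_{b:\tau_b<\tau_a}w_{ab}x_b,\ x_a\Big).$$
Summing out the coordinates in decreasing order of time gives $\sum_xR_\tau(x)\le1$. Conditionally on $\tau_a=t$, the middle argument has the law of $H_{a,x,t}$, because $w_{aa}=0$. So the term indexed by $x$ in the lemma is $\exp(E\ln R_\tau(x))$. By Jensen's inequality this is at most $ER_\tau(x)$. ∎

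**Lemma 2.** *Let $\tilde H=H+w/t$. Then $E\ln g(\tilde H,i)\ge\ln g(h,i)-w/t$ for $i=0,1$.*

*Proof.* For $i=1$ this is an equality. For $i=0$ we may assume $h>0$. Write
$$\ln g(y,0)=\ln y+\chi(y),\qquad\chi(y)=\ln\int_0^1e^{-yv}\,dv.$$
The function $\chi$ is convex and $\chi'\ge-1$. Hence $E\chi(\tilde H)\ge\chi(h)-w/t$.

Let $H_b$ be $H$ with the term of $b$ omitted. If $w_{ab}x_b>0$, then
$$E\frac{w_{ab}}{\tilde H}\le E\frac{w_{ab}}{H_b+w_{ab}/t}=E\left[\frac{w_{ab}\xi_b/t}{H};\ H>0\right].$$
Summing over these $b$ gives $E[h/\tilde H]\le1$. By Jensen's inequality, $E\ln\tilde H\ge\ln h$. ∎

**Lemma 3.** *For every reference, $E^\circ\exp(2V-C\Delta^2)\le C$.*

*Proof.* Fix $a$. For $0\le y\le2r_a$, let $u(y,i)=g(y,i)/g(h_a^\circ,i)-1$. We have $g(h_a^\circ,0)\ge\delta r_a$ and $g(h_a^\circ,1)\ge\delta$. It follows that $|u|\le C$, that $|\partial_y^2u|\le C/r_a$, and that
$$\sum_ig(h_a^\circ,i)u(y,i)=0,\qquad\sum_ig(h_a^\circ,i)u(y,i)^2\le\frac{C(y-h_a^\circ)^2}{r_a}.$$
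Fix a sign, the same for all atoms, and put
$$f_a(y,i)=4(\pm u+u^2)-C_1(y-h_a^\circ)^2/r_a .$$
On the range of $u$ we have $e^{4(\pm u+u^2)}\le1\pm4u+Cu^2$. So $\sum_ig(h_a^\circ,i)e^{f_a(y,i)}\le1$ if the constant $C_1$ is large enough.

Also $\partial_y^2(u^2)\ge2u\,\partial_y^2u$, so $\partial_y^2f_a\ge-C/r_a$. For $t\ge1/2$ we have $H\le2r_a$ and $\operatorname{Var}H\le2wr_a$. Taylor's theorem then gives $Ef_a(H,i)\ge f_a(h,i)-Cw$.

Apply Lemma 1 with $\pi_a=g(h_a^\circ,i)$ for $t<1/2$ and $\pi_a=g(h_a^\circ,i)e^{f_a(y,i)}$ for $t\ge1/2$. The result is
$$E^\circ\exp\Big(\pm2\sum_au_a+2\sum_au_a^2-\tfrac12C_1\Delta^2\Big)\le e^{Cnw}.$$
Add the inequalities for the two signs. ∎

**Lemma 4.** *For every reference, every $z\in[0,1]$ and every $T\ge1$,*
$$E^\circ\big[L_ze^{\delta\rho_z^2};\ V\le T\big]\le CT^C.$$

*Proof.* Since $V\le Cn$, we may assume $T\le Cn$. Put $t_0=1/(2T)$ and
$$g_a(y,i)=(1-z)g(h_a^\circ,i)+zg(y,i).$$
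The quantity $\ln g_a(y,i)$ is a convex, non-decreasing, 1-Lipschitz function of $\ln g(y,i)$. So Jensen's inequality and Lemma 2 give
$$E\ln g_a(\tilde H,i)\ge\ln g_a(h,i)-w/t.$$
We also have
$$|Eg_a(\tilde H,1)-g_a(h,1)|\le w/t+\tfrac12\operatorname{Var}H\le Cw/t.$$

Let $\theta\in\mathbb R^n$. For $t<t_0$ take $\pi_a=g(h_a^\circ,i)$. For $t\ge t_0$, with $\tilde y=y+w/t$, take
$$\pi_a=g_a(\tilde y,i)\exp\big(\theta_a(i-g_a(\tilde y,1))-\theta_a^2/8\big).$$
By Hoeffding's bound, Lemma 1 applies. Write $m=m_z(Wx)$, and use a dot for the unnormalised scalar product. We obtain
$$E^\circ\big[L_z^{1-t_0}e^{(1-t_0)\theta\cdot(x-m)}\big]\le\exp\Big(\frac{\theta\cdot\theta}8+\Big(nw+Cw\sum_a|\theta_a|\Big)\ln(2T)\Big).$$
Here
$$Cw\ln(2T)\sum_a|\theta_a|\le\frac{\theta\cdot\theta}8+2C^2nw^2\ln^2(2T),$$
and the last term is bounded because $T\le Cn$. On $\{V\le T\}$ we have $L_z^{t_0}\le e$. As $1-t_0\ge1/2$, rescaling $\theta$ gives
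$$E^\circ\big[L_ze^{\theta\cdot(x-m)};\ V\le T\big]\le CT^Ce^{\theta\cdot\theta}\qquad\text{for all }\theta.$$

Let $v^a$ be row $a$ of $W$, scaled so that $v^a\cdot v^a=1$. Put $\theta=\xi v^a/2$ and average over a standard normal variable $\xi$. This gives
$$E^\circ\big[L_ze^{(v^a\cdot(x-m))^2/8};\ V\le T\big]\le CT^C.$$
Finally, $F_z(Wx)=W(x-m)$ and $\sum_bw_{ab}^2\le wr_a$, so $\rho_z^2\le w\sum_a(v^a\cdot(x-m))^2$. Averaging over $a$ and using convexity proves the lemma, for any $\delta\le1/(8nw)$. ∎

### A.3 Lemmas on approximate solutions

**Lemma 5.** *Let $c<2e$. The equation $x=e^{-Wx}$ has a unique solution $x^*\in[0,1]^n$. With $x^*$ as the reference,*
$$|h-h^\circ|\le C|F_z(h)|\qquad\text{for all }h\in W[0,1]^n,\ z\in[0,1].$$

*Proof.* Brouwer's theorem gives a solution $x^*$. With this reference, $F_z(h^\circ)=0$ for all $z$, and $F_0(h)=h-h^\circ$. For a small constant $\eta_0>0$, let
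$$\mathcal V=\{v:|v|_\infty\le nw,\ |v|\le\eta_0\}.$$
Suppose $F_z(h)=v$ with $h\in\mathbb R^n$ and $v\in\mathcal V$. Then $h=v+Wm_z(h)$, so every $h_a\ge-nw$, and consequently every $h_a\le C$. Proposition 5 gives $\mu_1\ge-1+\delta$. By (5), $\|F_z'(h)^{-1}\|\le C$.

By compactness and the implicit function theorem, the number of solutions of $F_z(h)=v$ is finite and locally constant in $(z,v)\in[0,1]\times\mathcal V$. It equals $1$ at $z=0$, and hence everywhere. Taking $z=1$ and $v=0$ shows that $x^*$ is unique.

Following the unique solution along the segment from $0$ to $v$ gives $|h-h^\circ|\le C|v|$. Every $h\in W[0,1]^n$ satisfies $|F_z(h)|_\infty\le nw$, so the claim holds when $|F_z(h)|\le\eta_0$. Otherwise it follows from $|h-h^\circ|\le nw$. ∎

**Lemma 6.**

1. *For each $\varepsilon>0$, the set $W[0,1]^n$ splits into at most $C_\varepsilon$ sets of diameter at most $\varepsilon$.*
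2. *Let $0<\gamma,\eta\le1$. Suppose a subset of $\mathcal E_\eta$ has diameter at most $\delta_\gamma$ and contains a point $h^0$ at which $\mu_{k+1}\ge-1+\gamma$. Then it splits into at most $C_{\gamma,k}\eta^{-k}$ sets of diameter at most $C_\gamma\eta$.*

*Proof.* Since $\|W\|_F\le nw$, at most $(3nw/\varepsilon)^2$ singular values of $W$ exceed $\varepsilon/3$. So $W[0,1]^n$ lies within $\varepsilon/3$ of a ball of bounded radius and bounded dimension. This proves part 1.

For part 2, take $X$ and $B$ at $h^0$. Let $\Pi$ be the orthogonal projection onto the span of orthonormal eigenvectors for $\mu_1,\dots,\mu_k$. For every $v$,
$$\langle v,(I+B)v\rangle\ge\gamma|v|^2-C|\Pi v|^2,$$
and hence $\gamma|v|\le|(I+B)v|+C|\Pi v|$. By (5), any $h,\hat h$ in the subset satisfy
$$|h-\hat h|\le C_\gamma\big(|F'(h^0)(h-\hat h)|+|\Pi X^{1/2}(h-\hat h)|\big).$$
By (3), $F'$ is $nw$-Lipschitz on $[0,\infty)^n$. Thus $|F'(h^0)(h-\hat h)|\le2\eta+nw\delta_\gamma|h-\hat h|$. If $\delta_\gamma$ is small enough, we conclude that
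$$|h-\hat h|\le C_\gamma\big(\eta+|\Pi X^{1/2}(h-\hat h)|\big).$$
The values $\Pi X^{1/2}h$ lie in a bounded set of dimension $k$. Split that set into cells of diameter $\eta$. ∎

The next lemma shows that near $c=2e$, only the two-sided profile can make the Jacobian degenerate. Let $\mathbf 1$ be the all-ones vector. For $s\in\{-1,1\}^n$, put
$$W_s=\frac en\big(\mathbf 1\mathbf 1^{\mathsf T}-ss^{\mathsf T}\big).$$
In Lemmas 7 and 8 we have $nw\le6$, so the constants in (3), (6) and Lemma 6 can be chosen independently of $c$.

**Lemma 7.** *For every $\varepsilon>0$ there is $\gamma\in(0,1/2)$ with the following property. If $nw\le2e+\gamma$ and $\mu_1\le-1+\gamma$ at a point $h\in\mathcal E_\gamma$, then for some $s\in\{-1,1\}^n$,*
$$|h-\mathbf 1|\le\varepsilon,\qquad|\langle s,\mathbf 1\rangle|\le\varepsilon,\qquad\|W-W_s\|_F\le\varepsilon.$$

*Proof.* Here $o(1)$ refers to $\gamma\to0$, uniformly in $n$ and $W$. Let $v$ be an eigenvector for $\mu_1$ with $\sum_av_a^2=1$. Put $s_a=1$ if $v_a\ge0$, and $s_a=-1$ otherwise. Call an ordered pair $(a,b)$ *crossing* if $s_a\ne s_b$. Since $\sum_{\rm cross}v_a^2v_b^2\le1/2$,
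$$1-\gamma\le\sum_{\rm cross}B_{ab}|v_av_b|\le\Big(\frac12\sum_{\rm cross}B_{ab}^2\Big)^{1/2}.$$
Combining this with (6) gives
$$2-o(1)\le\sum_{\rm cross}B_{ab}^2\le\|B\|_F^2\le w\sum_ah_ae^{-h_a}+o(1)\le\frac{nw}e+o(1)\le2+o(1).$$
Therefore $nw=2e+o(1)$. Also $|h-\mathbf 1|=o(1)$, since $1/e-ye^{-y}\ge\delta(y-1)^2$ on $[0,6]$. Finally, the sum of $w_{ab}^2$ over non-crossing pairs is $o(1)$, so the sum of $w_{ab}$ over those pairs is $o(1)n$.

From $|F(h)|=o(1)$ we now get $|W\mathbf 1-e\mathbf 1|=o(1)$. Hence $\sum_{\rm cross}w_{ab}=(e+o(1))n$. There are $n^2(1-\langle s,\mathbf 1\rangle^2)/2$ crossing pairs, so
$$0\le\sum_{\rm cross}(w-w_{ab})=\big(o(1)-e\langle s,\mathbf 1\rangle^2\big)n.$$
It follows that $\langle s,\mathbf 1\rangle=o(1)$ and $\sum_{\rm cross}(w-w_{ab})^2=o(1)$. Together these estimates give $\|W-W_s\|_F=o(1)$. ∎

**Lemma 8.** *There are absolute constants $\varepsilon_0>0$ and $\kappa\ge1$ such that, if $nw\le2e+2\varepsilon_0$ and $0<\eta\le1/\kappa$, then $\mathcal E_\eta$ splits into at most $\kappa\eta^{-2/3}$ sets of diameter at most $\kappa\eta$.*

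*Proof.* We use a Lyapunov–Schmidt reduction to one variable. Let $\varepsilon$ be a small absolute constant, and let $\gamma$ be given by Lemma 7 for $\varepsilon^2$. Take $\varepsilon_0=\gamma/2$ and $\eta\le\gamma$.

By Lemma 6, split $\mathcal E_\eta$ into boundedly many parts of diameter at most $\min(\varepsilon^2,\delta_\gamma)$. A part containing a point with $\mu_1\ge-1+\gamma$ is handled by Lemma 6 with $k=0$. Any other part lies within $2\varepsilon^2$ of $\mathbf 1$, and there is $s$ with $|\langle s,\mathbf 1\rangle|\le\varepsilon^2$ and $\|W-W_s\|_F\le\varepsilon^2$. Fix such a part.

Choose a smooth function $\psi$ on $\mathbb R$, with its first four derivatives bounded, such that $\psi(y)=e^{-y}$ for $y\ge0$. Put
$$G(h)=h-W\psi(h)+\langle s,h\rangle s.$$
Then $|G(\mathbf 1)|=O(\varepsilon^2)$. By (3), on the ball $|h-\mathbf 1|\le\varepsilon$ we have
$$G'(h)=I+\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}+O(\varepsilon) \tag{8}$$
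in operator norm. So on this ball $\|G'(h)^{-1}\|\le2$ and $|G(h)-G(\hat h)|\ge|h-\hat h|/2$.

For $|t|\le\varepsilon/8$, the function $|G(h)-ts|$ is below $\varepsilon/4$ at the centre of the ball and above $\varepsilon/4$ on its boundary. Its minimum is therefore attained in the interior, and is zero because $G'$ is invertible. Thus $G(q(t))=ts$ defines a smooth curve $q$ in the ball, with $|q'|\le2$. Differentiation gives
$$G'(q)q'=s,\qquad G'(q)q''=W\big(\psi''(q)(q')^2\big),$$
$$G'(q)q'''=W\big(\psi'''(q)(q')^3+3\psi''(q)q'q''\big).$$
If $G'(q)v=b$, then $v=b+W(\psi'(q)v)-\langle s,v\rangle s$, so $|v|_\infty\le C|b|_\infty$. Hence $q'$, $q''$ and $q'''$ are bounded in the maximum norm.

Write $\approx$ for equality up to $O(\varepsilon)$ in the norm $|\cdot|$. This relation is preserved by products of uniformly bounded vectors. We have
$$W\mathbf 1\approx e\mathbf 1,\qquad Ws\approx-es,\qquad\psi''(q)\approx\mathbf 1/e,\qquad\psi'''(q)\approx-\mathbf 1/e.$$
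Using (8) in the three equations, we find in turn
$$q'\approx s,\qquad q''\approx\tfrac12\mathbf 1,\qquad q'''\approx-\tfrac12s.$$
So the function $\varphi(t)=t-\langle s,q(t)\rangle$ satisfies $\varphi'''\ge1/4$.

Now let $h$ lie in our part, and put $t=\langle s,h\rangle$. Then $|t|\le3\varepsilon^2\le\varepsilon/8$ and $G(h)=F(h)+ts$. Consequently $|h-q(t)|\le2\eta$ and $|\varphi(t)|\le2\eta$.

Take a maximal $\eta$-separated set $t_0<\dots<t_m$ in $\{t:|\varphi(t)|\le2\eta\}$, and put $j=\lfloor m/3\rfloor$. If $j\ge1$, the third divided difference of $\varphi$ at $t_0,t_j,t_{2j},t_{3j}$ is at least $1/24$ and at most $8\eta/(j\eta)^3$. Hence $m=O(\eta^{-2/3})$. Every point of our part is within $4\eta$ of some $q(t_i)$. ∎

### A.4 Lemmas for the determinant formula

**Lemma 9.** *Let $\varepsilon>0$ be small enough, and let $z\in\mathbb C$ be within $\varepsilon$ of $[0,1]$. There is $z_1\in[0,1]$ such that $|L_z|\le L_{z_1}e^{C\varepsilon V}$ for all $x$.*

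*Proof.* Choose $z_0\in[0,1]$ with $|z-z_0|\le\varepsilon$, and put $z_1=\max(0,z_0-\varepsilon)$. Then $|z-z_1|\le2\varepsilon$. It suffices to show, for every real $u$ in the range $[-1,C]$ of the $u_a$, that
$$|1+zu|\le(1+z_1u)\exp\big((\operatorname{Re}z-z_1)u+C\varepsilon u^2\big).$$
For $u\le-1/2$, this follows from $u^2\ge1/4$ and
$$|1+zu|\le1+(z_0-\varepsilon)u\le(1+z_1u)e^\varepsilon.$$
For $u\ge-1/2$, we have $\operatorname{Re}(1+yu)\ge1/4$ for all $y$ on the segment from $z_1$ to $z$. There the derivative of $\log(1+yu)-yu$ with respect to $y$ is $-yu^2/(1+yu)=O(u^2)$. Integrate along the segment and take real parts. ∎

**Lemma 10.** *In the setting of the proof of Theorem 2, for each fixed $k$ the coefficients of $z^k$ in $\zeta(z)$ and in $D(x^*)/\det(I+z\Lambda)$ differ by $O(n^{-1/2})$. The implied constant depends only on $c$, $c'$ and $k$.*

*Proof.* For $y\in[0,1]^n$, let $f_a(y)=e^{-(Wy)_a}-x_a^*$. Then
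$$u_a=f_a(x)\,\frac{x_a-x_a^*}{x_a^*(1-x_a^*)}.$$
Multiplying a function by the last fraction and averaging over $x_a$ gives its value at $x_a=1$ minus its value at $x_a=0$. So for a set $T$ of $k$ atoms,
$$E^\circ\Big[D\prod_{a\in T}u_a\Big]=E\Big[\partial_T\Big(D\prod_{a\in T}f_a\Big)(y)\Big].$$
Here $\partial_T$ is the mixed partial derivative in the coordinates of $T$. The coordinates of $y$ are independent, uniform on $[0,1]$ for $a\in T$, and Bernoulli with mean $x_a^*$ otherwise. A variance calculation gives $E|f_a(y)|=O(n^{-1/2})$ and $E|D(y)-D(x^*)|=O(n^{-1/2})$.

Expand by the product rule. Each of the $k$ derivatives contributes a factor $O(1/n)$. A term in which some $f_a$ is not differentiated has expectation $O(n^{-k-1/2})$. The remaining terms correspond to the permutations $\sigma$ of $T$, and have expectation
$$D(x^*)\prod_{a\in T}(-\Lambda_{a\sigma(a)})+O(n^{-k-1/2}).$$
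Sum over $T$. Allowing repeated atoms changes the sum by $O(1/n)$, so the coefficient of $z^k$ in $\zeta$ is
$$D(x^*)\frac{(-1)^k}{k!}\sum_{\sigma\in S_k}\ \sum_{a_1,\dots,a_k}\ \prod_{i=1}^k\Lambda_{a_ia_{\sigma(i)}}+O(n^{-1/2}).$$
The inner sum is a product with one factor $\operatorname{tr}\Lambda^j$ for each cycle of $\sigma$ of length $j$. By the exponential formula, as in MacMahon's master theorem, the main term is the coefficient of $z^k$ in
$$D(x^*)\exp\Big(\sum_{j\ge1}\frac{(-z)^j\operatorname{tr}\Lambda^j}j\Big)=\frac{D(x^*)}{\det(I+z\Lambda)}.\qquad∎$$

## References

Baumann, R. and Strass, H. 2014. On the maximal and average numbers of stable extensions. In *Theory and Applications of Formal Argumentation (TAFA 2013)*. Springer.

Bollobás, B., Janson, S. and Riordan, O. 2007. The phase transition in inhomogeneous random graphs. *Random Structures and Algorithms 31*, 3–122.

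Cesa-Bianchi, N. and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Eiter, T., Inoue, K. and Moriyama, S. 2026. Neural decision-propagation for answer set programming. arXiv:2605.01797.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proceedings of ICLP-88*, 1070–1080.

Hladký, J. and Savický, P. Inhomogeneous random 2-SAT. Preprint.

Holroyd, A. E. and Martin, J. B. 2021. Galton–Watson games. *Random Structures and Algorithms 59*, 495–521.

Marcus, S., Turner, A. M., Bunin, G. and Derrida, B. 2026. Fixed points of Boolean networks with sparse connections. arXiv:2603.01008.

Moon, J. W. and Moser, L. 1965. On cliques in graphs. *Israel Journal of Mathematics 3*, 23–28.

Namasivayam, G. and Truszczyński, M. 2009. Simple random logic programs. In *Proceedings of LPNMR-09*, 223–235.

Radhakrishnan, J. 1997. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A 77*, 161–164.

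Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences 47*, 185–221.

Wang, K., Wen, L. and Mu, K. 2015. Random logic programs: Linear model. *Theory and Practice of Logic Programming 15*, 818–853. arXiv:1406.6102.

Wen, L., Wang, K., Shen, Y.-D. and Lin, F. 2016. A model for phase transition of random answer-set programs. *ACM Transactions on Computational Logic 17*, 3.

Zhao, Y. and Lin, F. 2003. Answer set programming phase transition: A study on randomly generated programs. In *Proceedings of ICLP-03*, 239–253.
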